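\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf A Short Proof of the Principal Factor Approximation to the False Discovery Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation among test statistics can keep the false discovery proportion (FDP) random however many tests are performed. Fan, Han \& Gu (2012) approximate it by replacing the numbers of false and total discoveries with their conditional means given the principal factors. We give a short proof of this approximation. Each count is placed between two Lipschitz functions, both of which concentrate, and the gap between them is controlled by a first moment. No bivariate normal probability is computed, and no strong law for correlated variables is needed. The factors may change with the dimension, the residual variances may vanish, and a polynomial rate comes with the argument. The original statement omits a lower bound on the denominator that its proof uses. We show that the statement is false without such a bound, and prove it under a weaker one.
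\end{abstract}

\section{Introduction}

Large-scale testing is usually assessed by the fraction of rejections that are erroneous. This fraction is the false discovery proportion (FDP), and its mean is the false discovery rate (FDR) of Benjamini \& Hochberg (1995). Under weak dependence the rejection counts are close to deterministic, which underlies the asymptotic theory of Storey, Taylor \& Siegmund (2004). Owen (2005) and Efron (2007) showed how much more variable the counts become under strong correlation.

Fan, Han \& Gu (2012) identified the source of this variability for test statistics
\[
(Z_1,\cdots,Z_p)^T\sim N((\mu_1,\cdots,\mu_p)^T,\bSigma),
\]
where $\bSigma$ is an arbitrary correlation matrix and the hypotheses are $H_{0i}:\mu_i=0$. Their main theorem asserts that the FDP is asymptotically an explicit function of the leading principal components. Their proof estimates the conditional covariance of every pair of rejection indicators and then appeals to a strong law of Lyons (1988). The closest later work, by Azriel \& Schwartzman (2015) and Chen \& Doerge (2020), also proceeds through pairs of statistics.

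In this paper we treat the rejection count as a single function of the residual vector. The proof rests on two observations. A Lipschitz version of the count barely depends on the residuals, because their covariance matrix has small operator norm. Few statistics fall close enough to the threshold for the smoothing to matter, because each has a bounded \emph{unconditional} density. Beyond elementary probability, the only tool is Gaussian concentration, whose proof takes a few lines and is included.

We obtain the approximation of both counts under the original hypothesis alone. Passing to their ratio requires that the denominator not be too small. The original proof assumes this tacitly, and Example 2 shows that the theorem as printed is false without it.

Section 2 describes the difficulties that the new argument avoids. Section 3 states the results and relates them to earlier work, and Section 4 contains some remarks. Complete proofs are in the Appendix.

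\section{Motivation of the Proof}

Let $Z_1,Z_2,\cdots$ be jointly normal with means $\mu_i$ and unit variances. (Triangular arrays are treated in Section 3.2.) For each $p$, consider a decomposition
\begin{equation}\label{model}
Z_i=\mu_i+\eta_i+K_i,\qquad \eta_i=\bb_i^T\bW,\qquad i=1,\cdots,p,
\end{equation}
where $\bW\sim N_k(0,\mathbf{I}_k)$ is independent of $(K_1,\cdots,K_p)^T\sim N(0,\bA)$. All of $k$, $\bb_i$, $\bW$, $K_i$ and $\bA$ may depend on $p$. Put $a_i=A_{ii}^{-1/2}=(1-\|\bb_i\|_2^2)^{-1/2}\in[1,\infty]$. The hypothesis of Fan, Han \& Gu (2012) is a bound on the Frobenius norm of $\bA$:
\[
\text{(C0)}\qquad p^{-1}\|\bA\|_F=O(p^{-\delta})\quad\text{for some }\delta>0.
\]
In principal factor approximation, $\bW$ consists of the first $k$ standardized principal components. If $\lambda_1\ge\cdots\ge\lambda_p$ are the eigenvalues of $\bSigma$, the left side of (C0) is then $(\lambda_{k+1}^2+\cdots+\lambda_p^2)^{1/2}/(\lambda_1+\cdots+\lambda_p)$.

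An argument through conditional covariances meets two difficulties. First, (C0) controls the covariances $A_{ij}$, whereas indicators respond to the correlations $a_ia_jA_{ij}$, and the $a_i$ need not be bounded. Second, the principal components change whenever a test is added. The conditionally centered indicators therefore form a triangular array, while the strong law of Lyons concerns a single sequence.

Smoothing removes both difficulties. For Lipschitz summands only the size of $\bA$ matters, and the tail bounds are summable in $p$, so it is irrelevant how the factors change. The smoothing error can be expressed through the $Z_i$ alone, so it involves neither the factors nor the $a_i$.

\section{Approximating False Discovery Proportion}

Fix $t\in(0,1)$, let $z_{t/2}=\Phi^{-1}(t/2)$ with $\Phi$ the standard normal distribution function, and write $c=-z_{t/2}>0$. The $i$th two-sided $P$-value is at most $t$ exactly when $|Z_i|\ge c$. With $\mathcal H_0=\{i\le p:\mu_i=0\}$ and $p_0=|\mathcal H_0|$, define
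\[
R=\sum_{i=1}^pI(|Z_i|\ge c),\qquad V=\sum_{i\in\mathcal H_0}I(|Z_i|\ge c),\qquad \FDP(t)=V/R,
\]
where $0/0=0$ throughout.

\subsection{Approximation of FDP}

A tilde will always denote conditional expectation given $\bW$. By (\ref{model}),
\begin{align*}
\wt R&=\sum_{i=1}^p\Big[\Phi(a_i(z_{t/2}+\eta_i+\mu_i))+\Phi(a_i(z_{t/2}-\eta_i-\mu_i))\Big],\\
\wt V&=\sum_{i\in\mathcal H_0}\Big[\Phi(a_i(z_{t/2}+\eta_i))+\Phi(a_i(z_{t/2}-\eta_i))\Big],
\end{align*}
where $\Phi(a_ix)$ means $I(x\ge0)$ if $a_i=\infty$. Thus $\wt V/\wt R$ is the approximation in Theorem 1 of Fan, Han \& Gu (2012).

\begin{theorem}
Assume (C0), and let $0\le\kappa<\min(\delta/4,1)$. Then
\begin{equation}\label{weighted}
\max(R,\wt R)\,\big|\FDP(t)-\wt V/\wt R\big|=o(p^{1-\kappa})\quad\text{a.s.}
\end{equation}
In particular,
\begin{equation}\label{limit}
\lim_{p\to\infty}\big\{\FDP(t)-\wt V/\wt R\big\}=0
\end{equation}
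almost surely on the event $\Omega_\kappa=\{\liminf_p p^{\kappa-1}\max(R,\wt R)>0\}$. This event has probability one whenever $\liminf_p\tr(\bA)/p>0$.
\end{theorem}

Fan, Han \& Gu (2012) state (\ref{limit}) with no condition on the denominator. The last step of their proof, however, divides a quantity tending to zero by $R\wt R/(p_0p)$, and so needs this divisor to stay away from zero. In their setting $p_0/p\to1$, and every outcome for which the divisor stays away from zero belongs to $\Omega_0$. Theorem 1 covers all these outcomes. With $\kappa>0$ it also allows the proportion of rejections to tend to zero. The condition is automatic in the first example below, and the second shows that it cannot be deleted.

\medskip
\textbf{Example 1: [Independent Residuals]} If $\bA$ is diagonal, then (C0) holds with $\delta=1/2$. If in addition the $a_i$ are uniformly bounded, as in the model with equal correlation $\rho\in[0,1)$, then $\liminf_p\tr(\bA)/p>0$, and (\ref{limit}) holds almost surely for any means.

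\medskip
\textbf{Example 2: [A Single Discovery]} Let $U,\xi_1,\xi_2,\cdots$ be independent $N(0,1)$ variables, and set
\[
Z_1=1+\xi_1,\qquad Z_2=\xi_2,\qquad Z_i=(1-i^{-2})^{1/2}U+i^{-1}\xi_i\quad(i\ge3).
\]
Here $\bSigma$ is positive definite and there is one false null. Since $\lambda_1\ge\sum_{i=3}^p(1-i^{-2})>p-3$, the remaining eigenvalues sum to less than $3$. Hence (C0) holds with one principal factor and $\delta=1$.

For $p\ge4$ the leading eigenvector is orthogonal to the first two coordinate vectors, which are eigenvectors with eigenvalue $1$. Therefore $\bb_2=0$ and $\wt V\ge t$. As $\wt R\le\wt V+1$, we get $\wt V/\wt R\ge t/(1+t)$. On the other hand, the event
\[
\{|Z_1|\ge c,\ \ |\xi_2|<c,\ \ |U|<c/2,\ \ |\xi_i|<ic/2\text{ for all }i\ge3\}
\]
has positive probability, by independence and $\sum_iP(|\xi_i|\ge ic/2)<\infty$. On this event $R=1$ and $\FDP(t)=0$ for every $p$. Thus (C0) alone does not give (\ref{limit}), even in probability, and no convention for $0/0$ changes this.

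\medskip
Bounded convergence turns (\ref{limit}) into a statement about the FDR.

\begin{corollary}
In the setting of Theorem 1, if $P(\Omega_\kappa)=1$, then $E[\FDP(t)]-E[\wt V/\wt R]\to0$.
\end{corollary}

Theorem 1 follows from an approximation of the two counts, which needs no condition on their size.

\begin{proposition}
Assume (C0), and let $0\le\kappa<\min(\delta/4,1)$. Then
\begin{equation}\label{counts}
|R-\wt R|+|V-\wt V|=o(p^{1-\kappa})\quad\text{a.s.}
\end{equation}
\end{proposition}

When $p_0/p\to1$, the case $\kappa=0$ is Proposition 2 of Fan, Han \& Gu (2012). Sparsity plays no role in (\ref{counts}) itself.

\subsection{Triangular Arrays}

One may also let the statistics and their means change with $p$, assuming nothing about the joint law of different rows. The same proof gives the following.

\begin{proposition}
For a triangular array whose rows satisfy (\ref{model}) and (C0):
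\begin{itemize}
\item[(a)] the estimates (\ref{weighted}) and (\ref{counts}) hold in probability, for the same range of $\kappa$;
\item[(b)] they hold almost surely with $\kappa=0$ if, for some $\beta\in[0,\delta/2)$, all but $o(p)$ of the $a_i$ are at most $p^{\beta}$.
\end{itemize}
\end{proposition}

For such arrays, almost sure convergence can fail already at $\beta=\delta/2$, even with a denominator of order $p$.

\medskip
\textbf{Example 3: [Independent Rows]} Fix $\delta\in(0,1/2]$, let $p$ run through the multiples of $4$, and generate the rows independently. Put $s=p^{-\delta/2}$ and $r=(1-s^2)^{1/2}$. In row $p$, let $Z_i=rU+(-1)^is\xi$ for $i\le p/2$, with $U,\xi$ independent $N(0,1)$. Let the other $p/2$ statistics be i.i.d.\ $N(1,1)$ and independent of $(U,\xi)$. The nonzero eigenvalues of $\bSigma$ are $r^2p/2$, $s^2p/2$ and $p/2$ ones. For large $p$ the first principal factor is $U$. With $k=1$, (C0) holds, $\tr(\bA)\ge p/2$ and $\max_ia_i=p^{\delta/2}$.

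The events $\{c+s\le rU\le c+2s,\ |\xi|\le1\}$ are independent across rows and have probabilities of order $s$, so almost surely infinitely many occur. On these events $V=p/2$, while $\wt V\le[\Phi(2)+\Phi(-2c/s)]p/2$. Let $u=P(|1+\xi|\ge c)$. Then $\wt R-\wt V=up/2$, and Hoeffding's inequality gives $R-V=(u+o(1))p/2$ a.s. Hence
\[
\limsup_p\big\{\FDP(t)-\wt V/\wt R\big\}\ge\frac1{1+u}-\frac{\Phi(2)}{\Phi(2)+u}>0\quad\text{a.s.}
\]

\subsection{Relation with Other Methods}

The decomposition (\ref{model}), condition (C0) and the formula $\wt V/\wt R$ are due to Fan, Han \& Gu (2012). Their proof writes bivariate normal probabilities as integrals, expands these in powers of $|A_{ij}|^{1/2}$, bounds the coefficients and remainders, and applies the theorem of Lyons (1988). None of these steps is used here.

Azriel \& Schwartzman (2015) and Delattre \& Roquain (2016) study empirical distributions of correlated normal variables through Hermite expansions, and the former obtain approximations by random normal mixtures. Chen \& Doerge (2020) prove strong laws for the rejection counts from bivariate normal estimates. Their conditional results ask, in addition, for a homogeneity property of the covariance decomposition. Proposition 1 needs neither an expansion nor homogeneity. The hypothesis $\liminf_pR/p>0$ for passing to the FDP appears in their work (see also Chen 2014, Proposition 1), so the use of a denominator condition is not new.

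The tools used below are classical. Lemma 1 and its proof are due to Maurey and Pisier (see Pisier 1986). Bracketing is the standard device behind Glivenko--Cantelli theorems, and concentration of Lipschitz linear statistics is a familiar way to control empirical measures, for instance in Guionnet \& Zeitouni (2000). Our contribution is to combine them so that concentration is applied conditionally on the factors, while the bracketing error is estimated unconditionally.

\section{Discussion}

Condition (C0) enters the proof only through the operator norm bound $\|\bA\|=O(p^{1-\delta})$. For principal factors it can therefore be replaced by $\lambda_{k+1}=O(p^{1-\delta})$, so the first discarded eigenvalue is the only one that needs checking. We have not tried to optimize the exponent $\delta/4$. Its best value would determine how few discoveries suffice for the approximation, which is of interest in very sparse problems.

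\section{Appendix}

We begin with Gaussian concentration, proved here for completeness.

\begin{lemma}[Maurey and Pisier]
If $\bG\sim N_p(0,\mathbf I_p)$ and $h:\mathbb R^p\to\mathbb R$ is $\ell$-Lipschitz, then
$P(|h(\bG)-Eh(\bG)|>x)\le2\exp\{-2x^2/(\pi^2\ell^2)\}$ for all $x>0$.
\end{lemma}

\noindent\textbf{Proof of Lemma 1:} Mollification approximates $h$ uniformly without increasing $\ell$, so we may assume that $h$ is smooth. Let $\bG'$ be an independent copy of $\bG$. For each $\theta$, the vector $\bG_\theta=\bG\sin\theta+\bG'\cos\theta$ and its derivative $\dot\bG_\theta$ are independent and standard normal, and $h(\bG)-h(\bG')=\int_0^{\pi/2}\nabla h(\bG_\theta)^T\dot\bG_\theta\,d\theta$. Jensen's inequality, first in $\bG'$ and then in $\theta$, gives
\[
Ee^{s(h(\bG)-Eh(\bG))}\le\frac2\pi\int_0^{\pi/2}E\exp\Big\{\frac{\pi s}2\nabla h(\bG_\theta)^T\dot\bG_\theta\Big\}d\theta\le e^{\pi^2s^2\ell^2/8},
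\]
where the last step conditions on $\bG_\theta$. Apply Markov's inequality with $s=\pm4x/(\pi^2\ell^2)$. \qed

\bigskip
\noindent\textbf{Proof of Proposition 1:} Let $N=\sum_{i\in J}I(|Z_i|\ge c)$, where $J$ is $\{1,\cdots,p\}$ or $\mathcal H_0$. Choose $\alpha$ with $\kappa<\alpha<\delta/2-\kappa$. With $\psi(x)=\min(1,\max(0,x))$, define
\[
F_-=\sum_{i\in J}\psi\big(i^\alpha(|Z_i|-c)\big),\qquad F_+=\sum_{i\in J}\psi\big(1+i^\alpha(|Z_i|-c)\big).
\]
Then $F_-\le N\le F_+$, and
\[
F_+-F_-\le B_p:=\sum_{i=1}^pY_i,\qquad\text{where }Y_i=I\big(\big||Z_i|-c\big|\le i^{-\alpha}\big).
\]
Put $D_p=\max_\pm|F_\pm-\wt F_\pm|$. Taking conditional expectations gives $F_--D_p\le\wt F_-\le\wt N\le\wt F_+\le F_++D_p$, and hence
\begin{equation}\label{key}
|N-\wt N|\le B_p+D_p.
\end{equation}

Consider $B_p$ first. The density of $Z_i$ is at most $1/2$, so $EY_i\le2i^{-\alpha}$. As $\alpha>\kappa$, the series $\sum_{i\ge1}Y_i/i^{1-\kappa}$ has finite mean and thus converges a.s. Since $\kappa<1$, Kronecker's lemma yields $B_p=o(p^{1-\kappa})$ a.s.

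Now consider $D_p$. Given $\bW$, the residual vector is distributed as $\bA^{1/2}\bG$. Each summand of $F_\pm$ is $p^\alpha$-Lipschitz in $Z_i$, and $\|\bA^{1/2}\bg\|_1\le(p\|\bA\|)^{1/2}\|\bg\|_2$ for all $\bg\in\mathbb R^p$. By (C0), $\|\bA\|\le\|\bA\|_F\le Cp^{1-\delta}$ for a constant $C>0$. Thus $F_\pm$ is an $\ell$-Lipschitz function of $\bG$ with $\ell^2=Cp^{2+2\alpha-\delta}$. Applying Lemma 1 conditionally and averaging over $\bW$, we get, for every $\varepsilon>0$,
\[
P(D_p>\varepsilon p^{1-\kappa})\le4\exp\Big\{-\frac{2\varepsilon^2}{\pi^2C}\,p^{\delta-2\alpha-2\kappa}\Big\}.
\]
This is summable in $p$, so $D_p=o(p^{1-\kappa})$ a.s.\ by the Borel--Cantelli lemma. The result follows from (\ref{key}). \qed

\bigskip
\noindent\textbf{Proof of Theorem 1:} Let $q=V/R$ and $q'=\wt V/\wt R$. Both lie in $[0,1]$, and $V=qR$ and $\wt V=q'\wt R$ even when a denominator vanishes. Therefore
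\[
R(q-q')=(V-\wt V)-q'(R-\wt R),\qquad \wt R(q-q')=(V-\wt V)-q(R-\wt R).
\]
So (\ref{counts}) implies (\ref{weighted}), which gives (\ref{limit}) on $\Omega_\kappa$.

Finally, suppose $\tr(\bA)\ge2\tau p$ for some $\tau>0$ and all large $p$. Since $A_{ii}\le1$, at least $\tau p$ indices have $A_{ii}\ge\tau$. One of $\pm(\eta_i+\mu_i)$ is nonnegative, so each such index contributes at least $\Phi(-c/\sqrt\tau)$ to $\wt R$. Hence $\wt R\ge\tau\Phi(-c/\sqrt\tau)\,p$ for all large $p$, and $P(\Omega_\kappa)=1$. \qed

\bigskip
\noindent\textbf{Proof of Proposition 2:} In the two preceding proofs, only the bound on $B_p$ used the fact that the $Z_i$ form one sequence. For (a), replace that step by $EB_p\le2\sum_{i\le p}i^{-\alpha}=o(p^{1-\kappa})$ and Markov's inequality.

For (b), take $\kappa=0$ and $\beta<\alpha<\delta/2$. Since $\wt F_--D_p\le N\le\wt F_++D_p$, inequality (\ref{key}) also holds with $\wt B_p$ in place of $B_p$. If $a_i\le p^\beta$, the conditional density of $Z_i$ is at most $p^\beta/2$. If moreover $i\ge\varepsilon p$, then $\wt Y_i\le2\varepsilon^{-\alpha}p^{\beta-\alpha}\to0$. There are at most $\varepsilon p+o(p)$ other indices, so $\limsup_p\wt B_p/p\le\varepsilon$ for every $\varepsilon>0$. \qed

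\begin{thebibliography}{99}

\bibitem{AS15} Azriel, D. and Schwartzman, A. (2015). The Empirical Distribution of a Large Number of Correlated Normal Variables. {\em Journal of the American Statistical Association}, {\bf 110}, 1217--1228.

\bibitem{BH95} Benjamini, Y. and Hochberg, Y. (1995). Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing. {\em Journal of the Royal Statistical Society, Series B}, {\bf 57}, 289--300.

\bibitem{C14} Chen, X. (2014). Consistent FDR Estimation for Adaptive Multiple Testing Normal Means under Principal Correlation Structure. arXiv:1410.4275, revised version.

\bibitem{CD20} Chen, X. and Doerge, R.W. (2020). A Strong Law of Large Numbers Related to Multiple Testing Normal Means. {\em Statistics and Probability Letters}, {\bf 159}, 108693. arXiv:1410.4276.

\bibitem{DR16} Delattre, S. and Roquain, E. (2016). On Empirical Distribution Function of High-Dimensional Gaussian Vector Components with an Application to Multiple Testing. {\em Bernoulli}, {\bf 22}, 302--324.

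\bibitem{E07} Efron, B. (2007). Correlation and Large-Scale Simultaneous Significance Testing. {\em Journal of the American Statistical Association}, {\bf 102}, 93--103.

\bibitem{FHG12} Fan, J., Han, X. and Gu, W. (2012). Estimating False Discovery Proportion Under Arbitrary Covariance Dependence. {\em Journal of the American Statistical Association}, {\bf 107}, 1019--1035. arXiv:1010.6056.

\bibitem{GZ00} Guionnet, A. and Zeitouni, O. (2000). Concentration of the Spectral Measure for Large Matrices. {\em Electronic Communications in Probability}, {\bf 5}, 119--136.

\bibitem{L88} Lyons, R. (1988). Strong Laws of Large Numbers for Weakly Correlated Random Variables. {\em Michigan Mathematical Journal}, {\bf 35}, 353--359.

\bibitem{O05} Owen, A.B. (2005). Variance of the Number of False Discoveries. {\em Journal of the Royal Statistical Society, Series B}, {\bf 67}, 411--426.

\bibitem{P86} Pisier, G. (1986). Probabilistic Methods in the Geometry of Banach Spaces. In {\em Probability and Analysis}, Lecture Notes in Mathematics {\bf 1206}, Springer, 167--241.

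\bibitem{STS04} Storey, J.D., Taylor, J.E. and Siegmund, D. (2004). Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach. {\em Journal of the Royal Statistical Society, Series B}, {\bf 66}, 187--205.

\end{thebibliography}
\end{document}
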